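\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumA}{Assumption}
\renewcommand{\theassumA}{A\arabic{assumA}}
\newtheorem{assumM}{Assumption}
\renewcommand{\theassumM}{M\arabic{assumM}}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\vis}{\mathsf{n}}
\newcommand{\Op}{O_{L^p}}
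\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tv}{tv}

\title{The Exact Rate of High-Dimensional Gaussian Approximation\\ for Asynchronous Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the error of the Gaussian approximation over hyper-rectangles for Polyak--Ruppert averaged asynchronous Q-learning, jointly in the trajectory length $n$, the number $d$ of state--action pairs and the step-size exponent $\omega\in(1/2,1)$. With $N=n/d$, the worst-case error over regular decision processes with balanced exploration has order
\[
\min\Big\{1,\ \frac{\log d}{N^{1-\omega}}+\frac{\sqrt{\log d}}{N^{\omega-1/2}}\Big\}.
\]
The constants do not depend on the number of states, and mixing is replaced by a hitting-time condition. The best rate is therefore $(d\log^3d/n)^{1/4}$. For $\omega=2/3$ the worst-case error vanishes if and only if $n\gg d\log^3d$, and every other fixed exponent needs more data. For $m$ selected entries, $\log d$ can be replaced by $1+\log m$ in the upper bound. We also prove that the online multiplier bootstrap gives simultaneous confidence bands with the same accuracy. The proofs use entrywise moment bounds for Q-learning with no dependence on the number of states, and a new central limit theorem for martingales.
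\end{abstract}

\section{Introduction}

Q-learning \cite{watkins} estimates the optimal action-value function $Q^\star$ of a discounted Markov decision process (MDP), that is, the fixed point of the Bellman operator
\[
(\cT Q)(s,a)=r(s,a)+\gamma\sum_{s'}\MK(s'|s,a)\max_{a'}Q(s',a').
\]
The synchronous algorithm draws a fresh transition from each of the $d=SA$ state--action pairs at every step. The asynchronous algorithm, which we study, follows one trajectory and changes one entry per step. After $n$ steps a typical entry has been updated only $N=n/d$ times.

Let $\bar Q_n=n^{-1}\sum_{t=1}^nQ_t$ be the Polyak--Ruppert average \cite{polyak} of the iterates. For a fixed MDP with a unique optimal policy,
\begin{equation}\label{eq:clt}
\sqrt n(\bar Q_n-Q^\star)\xrightarrow{\ d\ }\cN(0,\Sigma_\infty);
\end{equation}
see \cite{li2023,liu2025}. Simultaneous confidence intervals require \eqref{eq:clt} uniformly over hyper-rectangles. Rubtsov, Samsonov, Ulyanov and Naumov \cite{source} proved such a result, with rate $n^{-1/6}\log^4(dn)$ for step sizes of order $t^{-2/3}$. They suggested that $n^{-1/4}\log^cd$ is the optimal rate, and asked for a non-asymptotic theory of the multiplier bootstrap.

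The purpose of a bound that is logarithmic in $d$ is to allow inference in large state spaces. However, the constants in \cite{source} involve the smallest stationary probability $\mu_{\min}$, which is at most $1/d$. The remainder bound there contains the term $\mu_{\min}^{-4}n^{1/2-\omega}$, which exceeds one whenever $n<d^8$. This leaves open how the error really depends on $d$, and at what sample size the approximation starts to hold.

\paragraph{Contributions} We answer both questions for a class of MDPs in which the horizon and the number of actions are bounded, exploration is balanced, and the number of states is arbitrary.
\begin{itemize}
\item For any $m$ entries of $\bar Q_n$, the approximation error is at most a constant times
\[
LN^{\omega-1}+\sqrt L\,N^{1/2-\omega},\qquad L=1+\log m
\]
(Theorem~\ref{thm:main}). The number of states enters only through $N=n/d$.
\item For $m=d$ we prove a matching lower bound for every $\omega$ (Theorem~\ref{thm:lower}). The optimal rate is $(d\log^3d/n)^{1/4}$, and the critical sample size is $d\log^3d$. Although $\omega=3/4$ is best for a fixed MDP, $\omega=2/3$ is the only fixed exponent that reaches this threshold. For $\omega>2/3$ the approximation breaks down at the same order of $n$ for \emph{every} MDP in the class.
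\item The online multiplier bootstrap satisfies the same upper bound (Theorem~\ref{thm:boot}). It gives asymptotically exact bands for all of $Q^\star$ once $n\gg d\log^3d$, without estimating $\MK$ or $\Sigma_\infty$.
\item We prove a martingale central limit theorem in the range $\log^3m=o(N)$ that allows random quadratic variation and sub-exponential increments (Theorem~\ref{thm:mart}). We also prove entrywise moment bounds for Q-learning with no factor $\log d$ (Theorem~\ref{thm:moments}).
\end{itemize}

\paragraph{Related works}
Liu \cite{liu2026} improved the Wasserstein rate $n^{-1/6}$ of \cite{liu2025} to $n^{-1/4}$ for a fixed MDP. He showed on a two-state example that a covariance error $n^{\omega-1}$ and a Markovian bias $n^{1/2-\omega}$ are both unavoidable, and he left the dependence on the dimension open. The covariance error was identified earlier for stochastic gradient descent in \cite{sheshukova}. As in these papers, and as proposed in \cite{source}, we keep the exact averaging weights in the leading term. Entropy-regularized Q-learning is treated in \cite{entropy}. The online bootstrap is due to \cite{fxy}, and was analysed for linear recursions with Markovian noise in \cite{samsonov}.

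Sharp $\ell_\infty$ error bounds for Q-learning are proved in \cite{li2024}, and Peng \cite{peng} obtains such bounds in terms of hitting times. Weighted $L^q$ norms have been used for Bellman operators in \cite{munos,chen2021}, and smooth Lyapunov functions for contractive recursions in \cite{chen2020}. We combine these two ideas, using a separate norm for each entry.

High-dimensional approximation by soft-max smoothing goes back to \cite{cck}. For $N$ bounded independent vectors the optimal rate is $(\log^3d/N)^{1/2}$ \cite{cckoike,hecheng}. Thus Q-learning with $\omega=2/3$ has the same threshold as a sample mean of $N$ independent vectors. Martingale bounds appear in \cite{source,wu,susun}. Su and Sun \cite{susun} obtain optimal rates when the predictable quadratic variation is deterministic. When it is random, their sufficient condition asks its fluctuation to be $o(\log^{-3}d)$. Here that fluctuation is typically at least $N^{-1/2}$, so their theorem does not reach $N\asymp\log^3d$. Our non-degeneracy condition and Lemma~\ref{lem:deriv} extend those of Fang, Koike, Liu and Zhao \cite{fklz}, whose argument builds on Nazarov's \cite{nazarov}.

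\paragraph{Notations}
For vectors, $|\cdot|_p$ is the $\ell_p$ norm and $\e_y$ is a basis vector. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\ch}$ is the largest absolute entry. For tensors, $\|\cdot\|_e$ is the sum of the absolute entries. For random variables, $\|\xi\|_p=\E^{1/p}|\xi|^p$, and $\Op(a)$ denotes a variable with $\|\cdot\|_p\lesssim a$. We set
\[
d_K(X,Z)=\sup_\Pi|\Pb(X\in\Pi)-\Pb(Z\in\Pi)|,
\]
where $\Pi$ ranges over hyper-rectangles. All assumptions are stated with one constant $B\ge16$. \emph{The positive constants $c,C$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $B$.} A covariance matrix is \emph{$B$-regular} if each principal submatrix of order at most $12$ has its spectrum in $[1/B,B]$. It is \emph{regular} if it is $C$-regular. A regular matrix may be singular.

\section{Main results}

We first state the martingale limit theorem. We then introduce the Q-learning model and give the upper bound, the lower bound and the bootstrap guarantee. The moment bounds used in all three come last.

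\subsection{Gaussian approximation for vector-valued martingales}

Let $X_1,\dots,X_N$ be martingale differences in $\R^m$, and let $\E_k$ denote conditional expectation at time $k$. Put $S_k=X_1+\dots+X_k$, $V_k=\E_{k-1}X_kX_k^\top$ and $L=1+\log m$. Fix deterministic matrices $\bar V_k\succeq0$ and numbers $1\ge w_1\ge\dots\ge w_N>0$. Define
\[
P_k=\sum_{j\ge k}\bar V_j,\qquad \tau_k=\frac1N\sum_{j\ge k}w_j^2,\qquad U_k=\E_{k-1}\sum_{j\ge k}(V_j-\bar V_j).
\]

\begin{assumM}\label{M1}
For all $k$ and $j$, $\E_{k-1}\exp\{\sqrt N|X_{k,j}|/(Bw_k)\}\le2$ and $\|\bar V_k\|_{\ch}\le Bw_k^2/N$.
\end{assumM}
\begin{assumM}\label{M2}
For all $k$, $\|U_k\|_{\ch}\le Bw_k^2/N$ almost surely.
\end{assumM}
\begin{assumM}\label{M3}
We have $\tau_1\ge1/B$, and $P_k/\tau_k$ is $B$-regular for all $k$.
\end{assumM}

\begin{theorem}\label{thm:mart}
Under \ref{M1}--\ref{M3}, $\ d_K(S_N,\cN(0,P_1))\lesssim(L^3/N)^{1/4}$.
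\end{theorem}

The proof is in Appendix~\ref{app:gauss}. Assumption \ref{M2} restricts the conditional \emph{mean} of the remaining quadratic variation. For Markov chains it follows from the Poisson equation, although the quadratic variation itself fluctuates at the larger scale $N^{-1/2}$.

\subsection{Specification to Q-learning}

Let $\cZ$ be the set of the $d=SA$ state--action pairs. A fixed behavior policy generates a Markov chain $z_t=(s_t,a_t)$ from an arbitrary initial law. Given the past, the law of the reward and next state $(r_t,s_{t+1})$ depends only on $z_t$. The mean reward is $r(z_t)$, and $s_{t+1}\sim\MK(\cdot|z_t)$. Consider the recursion
\begin{equation}\label{eq:update}
Q_{t+1}=Q_t+\alpha_t\zeta_t\big(r_t+\gamma\max_aQ_t(s_{t+1},a)-Q_t(z_t)\big)\e_{z_t}.
\end{equation}
Q-learning is the case $\zeta_t\equiv1$, which is meant unless we say otherwise. For the bootstrap, the $\zeta_t$ are independent, uniform on $\{0,2\}$ and independent of the data. Let $\cF_t$ be generated by $z_0,\dots,z_t$ and by the rewards and multipliers before time $t$.

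\begin{assumA}\label{A1}
We have $A\le B$, $(1-\gamma)^{-1}\le B$, $r_t\in[0,1]$ and $Q_0\in[0,(1-\gamma)^{-1}]^d$.
\end{assumA}
\begin{assumA}[Balanced exploration]\label{A2}
The chain $(z_t)$ is irreducible, with stationary law $\mu$, and
\[
\E_x\min\{t\ge1:z_t=y\}\le Bd,\qquad \mu(y)\le B/d\qquad\text{for all }x,y\in\cZ.
\]
\end{assumA}

Kac's formula then gives $\mu(y)\ge1/(Bd)$. Assumption \ref{A2} holds if $\mu\asymp1/d$ and the mixing time is bounded. It also holds for some chains that mix slowly or not at all, such as the random walk on a three-dimensional torus or a directed cycle.

\begin{assumA}\label{A3}
The step sizes are $\alpha_t=c_0(1+t/d)^{-\omega}$, with $c_0\in[\frac1B,\frac12]$ and $\omega\in[\frac12+\frac1B,1-\frac1B]$.
\end{assumA}

This is the polynomial schedule of \cite{source} with offset $k_0=d$. Since $\alpha_t\zeta_t\le1$, all iterates stay in $[0,(1-\gamma)^{-1}]^d$. Define the Bellman noise and its variance by
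\[
\eps_t=r_t+\gamma\max_aQ^\star(s_{t+1},a)-Q^\star(z_t),\qquad \sigma^2(z)=\E[\eps_t^2\mid z_t=z].
\]
Note that $\E[\eps_t|\cF_t]=0$. Let $\kappa(s)$ be the difference between the two largest entries of $Q^\star(s,\cdot)$, with $\kappa=\infty$ if $A=1$.

\begin{assumA}\label{A4}
The optimal policy $\pi^\star$ is unique. For all $z\in\cZ$, $\sum_s\MK(s|z)/\kappa(s)\le B$ and $\sigma^2(z)\ge1/B$.
\end{assumA}

Only an average of the inverse gaps is bounded, so the smallest gap may tend to zero as $S$ grows.

\subsection{Gaussian approximation for Q-learning}

We take $n=Nd$ with $N$ an integer. This is only a convenience: the iterates are bounded, so rounding $n$ changes the normalized error by $O(N^{-1/2})$. For a set $\cI\subseteq\cZ$ of $m$ entries, put
\begin{equation}\label{eq:uv}
L=1+\log m,\qquad T=N^{1-\omega},\qquad u=\frac LT,\qquad v=T\sqrt{\frac LN}.
\end{equation}
The product $uv=(L^3/N)^{1/2}$ does not depend on $\omega$.

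Let $\MK^\star(z,(s,a))=\MK(s|z)\one\{a=\pi^\star(s)\}$, and define
\[
G=\diag(d\mu)(I-\gamma\MK^\star),\qquad \Sigma_\eps=\diag(d\mu\sigma^2),\qquad \Sigma=G^{-1}\Sigma_\eps G^{-\top}.
\]
Then $\|G\|_\infty+\|G^{-1}\|_\infty\lesssim1$, and $\Sigma_\infty=d\Sigma$ in \eqref{eq:clt}. Write $\Delta_t=Q_t-Q^\star$, $\bar\Delta_n=\bar Q_n-Q^\star$ and $\ba_t=\alpha_t/d$, so that $\sum_{t<n}\ba_t\asymp n\ba_n\asymp T$. Write the bracket in \eqref{eq:update} as $\eps_t+\eta_t$. Then
\[
\Delta_{t+1}=(I-\ba_tG)\Delta_t+\alpha_t(\zeta_t\eps_t\e_{z_t}+\rho_t),\qquad \rho_t=\zeta_t\eta_t\e_{z_t}+d^{-1}G\Delta_t.
\]
Set $\Gamma_{i:j}=\prod_{l=i}^j(I-\ba_lG)$ and $W_t=\ba_t\sum_{j=t+1}^n\Gamma_{t+1:j-1}$, so that $W_n=0$. Unrolling the recursion gives
\begin{equation}\label{eq:decomp}
N\bar\Delta_n=\sum_{t<n}\zeta_t\eps_tW_t\e_{z_t}+R_n,\qquad
R_n=\frac1d\sum_{j=1}^n\Gamma_{0:j-1}\Delta_0+\sum_{t<n}W_t\rho_t .
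\end{equation}
The normalized leading term and its covariance under stationarity are
\[
M_n=\frac1{\sqrt N}\sum_{t<n}\eps_tW_t\e_{z_t},\qquad \Sigma_n=\frac1n\sum_{t<n}W_t\Sigma_\eps W_t^\top .
\]
A subscript $\cI$ denotes restriction to the entries in $\cI$.

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A4}. For every nonempty $\cI\subseteq\cZ$,
\[
d_K\big(\sqrt N\bar\Delta_{n,\cI},\,\cN(0,\Sigma_\cI)\big)\lesssim u+v=\frac{L}{N^{1-\omega}}+\frac{\sqrt L}{N^{\omega-1/2}}.
\]
\end{theorem}

\begin{proof}
We may assume that $N$ is large and $L\le T/4$, since otherwise $u\gtrsim1$. By Lemma~\ref{lem:verify}, the sums of $d$ consecutive terms of $M_n$ satisfy \ref{M1}--\ref{M3}. These assumptions pass to subsets of coordinates. Theorem~\ref{thm:mart} therefore gives
\[
d_K(M_{n,\cI},\cN(0,\Sigma_{n,\cI}))\lesssim\sqrt{uv}\le u+v.
\]
Lemma~\ref{lem:verify} also shows that $\Sigma_n$ and $\Sigma$ are regular and that $\|\Sigma_n-\Sigma\|_{\ch}\lesssim1/T$. By the comparison inequality \eqref{eq:compare}, replacing $\Sigma_n$ by $\Sigma$ costs $O(u)$. Theorem~\ref{thm:moments} with $p=T$, Markov's inequality and a union bound give
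\begin{equation}\label{eq:tail}
\Pb(|R_{n,\cI}|_\infty>CT)\le me^{-T}\le e^{-3T/4}.
\end{equation}
By \eqref{eq:perturb}, adding $R_n/\sqrt N$ costs $O(e^{-3T/4}+v)=O(u+v)$.
\end{proof}

\paragraph{Discussion} For a fixed MDP, $\omega=3/4$ gives the rate $n^{-1/4}$ anticipated in \cite{source}. For a fixed number of entries, $n/d\to\infty$ suffices however large $d$ is. This includes the range $d\ll n\ll d\log d$, in which some pairs may never have been visited and $|\bar\Delta_n|_\infty$ need not be small.

\subsection{Lower bounds and the critical sample size}

In this subsection $\cI=\cZ$, so that $L=1+\log d$. We write $\mathsf D=d_K(\sqrt n\bar\Delta_n,\cN(0,\Sigma_\infty))$.

\begin{theorem}\label{thm:lower}
Let $N\ge C$.
\begin{enumerate}
\item[(a)] For every even $d\ge6$ there is an MDP satisfying \ref{A1}, \ref{A2} and \ref{A4}, with deterministic rewards and bounded mixing time, for which $\mathsf D\ge c\min\{1,u+v\}$ under every schedule in \ref{A3}.
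\item[(b)] Whenever \ref{A1}--\ref{A4} hold, $\mathsf D\ge c\min\{1,u\}-C\min\{v,N^{1-3\omega/2}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We test on a subset of the entries. Let $L_m,u_m,v_m$ be the quantities \eqref{eq:uv} for $m$ entries. By Lemma~\ref{lem:test}, every $\cZ_0\subseteq\cZ$ with at least $\max\{m,d/2\}$ elements has a subset $\cI'$ of size $m$ such that
\begin{equation}\label{eq:test}
\mathsf D\ge c\big(u_m+b\sqrt{L_m}\big)-Cu_mv_m-C\sqrt{L_m}\;\E\max_{y\in\cI'}\big|N^{-1/2}R_n(y)-b\big|,
\end{equation}
provided that $u_m,v_m\le1$ and $0\le b\lesssim T/\sqrt N$. The expected maximum is at most $e$ times the largest $L^p$ norm of its terms, for $p=L_m+1$.

(a) Lemma~\ref{lem:bias} provides an MDP, a set $\cZ_0$ of size $d/2$ and a number $b\asymp T/\sqrt N$ for which this expected maximum is $O(\sqrt{TL_m/N})$. Hence
\[
\mathsf D\ge c(u_m+v_m)-C(u_m+\sqrt{u_m})\,v_m.
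\]
The right side is at least $\frac c2(u_m+v_m)$ if $u_m+v_m\le c'$, for a small constant $c'$. Take the largest $m\le d/2$ with this property; it exists because $N\ge C$. Doubling $m$ at most doubles $u_m+v_m$, so $u_m+v_m\gtrsim\min\{1,u+v\}$.

(b) Take $\cZ_0=\cZ$, $b=0$ and the largest $m\le d$ with $L_m\le T$. Then $u_m\asymp\min\{1,u\}$ and $v_m\le\min\{v,N^{1-3\omega/2}\}$. If $v_m>1$ the claim is trivial. Otherwise Theorem~\ref{thm:moments} bounds the expected maximum by $CT/\sqrt N$, and \eqref{eq:test} gives $\mathsf D\ge cu_m-Cv_m$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $d\ge6$ be even and $N\ge C$. Let $\mathsf D^\star$ be the supremum of $\mathsf D$ over all problems with $d$ pairs that satisfy \ref{A1}, \ref{A2} and \ref{A4}. Then
\[
\mathsf D^\star\asymp\min\{1,u+v\},\qquad \inf_\omega\mathsf D^\star\asymp\min\Big\{1,\Big(\frac{d\log^3d}{n}\Big)^{1/4}\Big\}.
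\]
For fixed $\omega$ and $N\to\infty$, we have $\mathsf D^\star\to0$ if and only if
\begin{equation}\label{eq:threshold}
\frac{n}{d(\log d)^{k(\omega)}}\to\infty,\qquad k(\omega)=\max\Big\{\frac1{1-\omega},\frac1{2\omega-1}\Big\}.
\end{equation}
If $\omega>2/3$, then \eqref{eq:threshold} is equivalent to $\mathsf D\to0$ along each individual sequence of such problems.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:main} and \ref{thm:lower}(a) give the first formula and \eqref{eq:threshold}. We have $u+v\ge2(L^3/N)^{1/4}$, with equality when $T=(NL)^{1/4}$. If $L^3\le N$, this choice corresponds to some $\omega\in[2/3,3/4]$. For $\omega>2/3$, condition \eqref{eq:threshold} says that $u\to0$. Since $N^{1-3\omega/2}\to0$, Theorem~\ref{thm:lower}(b) shows that it is necessary for each sequence.
\end{proof}

\paragraph{Discussion} The minimum of $k(\omega)$ is $3$, attained only at $\omega=2/3$. The choice $\omega=3/4$ needs $n\gg d\log^4d$. The two optima differ because the maximum of $d$ weakly dependent Gaussian variables amplifies a variance error by $\log d$, but a bias only by $\sqrt{\log d}$.

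\subsection{Multiplier bootstrap}

Let $\bar Q_n^{\mathsf b}$ be the average produced by \eqref{eq:update} with random multipliers, from the same data and the same $Q_0$. Each replicate needs $O(d)$ memory. Write $\Pb^{\mathsf b}$ for probability given the data. Let $\hat q$ be the $(1-\delta)$-quantile of $|(\bar Q_n^{\mathsf b}-\bar Q_n)_\cI|_\infty$ under $\Pb^{\mathsf b}$.

\begin{theorem}\label{thm:boot}
Assume \ref{A1}--\ref{A4}. With probability at least $1-3e^{-T/2}$,
\[
\sup_\Pi\big|\Pb^{\mathsf b}\big((\bar Q^{\mathsf b}_n-\bar Q_n)_\cI\in\Pi\big)-\Pb\big((\bar Q_n-Q^\star)_\cI\in\Pi\big)\big|\lesssim u+v.
\]
Moreover, uniformly in $\delta\in(0,1)$,
\[
\Pb\big(|\bar Q_n(z)-Q^\star(z)|\le\hat q\ \text{ for all }z\in\cI\big)=1-\delta+O(u+v).
\]
\end{theorem}

\begin{proof}
Again assume that $N$ is large and $L\le T/4$, and restrict all vectors to $\cI$. By \eqref{eq:decomp},
\[
\sqrt N(\bar Q_n^{\mathsf b}-\bar Q_n)=\sum_{t<n}(\zeta_t-1)\mathbf a_t+\frac{R_n^{\mathsf b}-R_n}{\sqrt N},\qquad \mathbf a_t=\frac{\eps_tW_t\e_{z_t}}{\sqrt N}.
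\]
Both remainders satisfy \eqref{eq:tail}. By Markov's inequality, $\Pb^{\mathsf b}(|R_n^{\mathsf b}-R_n|_\infty>2CT)\le e^{-T/4}$ outside an event of probability $2e^{-T/2}$.

Let $\hat\Sigma=\sum_t\mathbf a_t\mathbf a_t^\top$. Then
\[
(\hat\Sigma-\Sigma_n)_{ij}=\frac1N\sum_y\sum_{t<n}W_t(i,y)W_t(j,y)\big(\eps_t^2\one\{z_t=y\}-\mu(y)\sigma^2(y)\big).
\]
The last bracket is the sum of $(\eps_t^2-\sigma^2(y))\one\{z_t=y\}$ and $\sigma^2(y)(\one\{z_t=y\}-\mu(y))$. By \eqref{eq:pinelis} and Lemma~\ref{lem:occ}, its partial sums are $\Op(\sqrt{Np}+p)$. Summation by parts and \eqref{eq:prodtv} give $\|(\hat\Sigma-\Sigma_n)_{ij}\|_T\lesssim\sqrt{T/N}$. Thus, outside an event of probability $m^2e^{-T}\le e^{-T/2}$,
\[
\|\hat\Sigma-\Sigma\|_{\ch}\lesssim1/T+\sqrt{T/N}.
\]
In that case $\hat\Sigma$ is regular and $L\|\hat\Sigma-\Sigma\|_{\ch}\lesssim u+\sqrt u\,v$. Lemmas~\ref{lem:signs} and \ref{lem:sandwich}, together with \eqref{eq:perturb} and \eqref{eq:compare}, show that the conditional law of $\sqrt N(\bar Q_n^{\mathsf b}-\bar Q_n)$ is within $\epsilon=C(u+v)$ of $\cN(0,\Sigma)$ in $d_K$. Theorem~\ref{thm:main} now gives the first claim.

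On the same event, $\sqrt N\hat q$ lies between the quantiles of levels $1-\delta\pm2\epsilon$ of $|Z|_\infty$, where $Z\sim\cN(0,\Sigma)$. Levels outside $(0,1)$ impose no restriction. Since $|Z|_\infty$ has no atoms, Theorem~\ref{thm:main} gives the second claim.
\end{proof}

\subsection{Moment bounds for Q-learning}

\begin{theorem}\label{thm:moments}
Assume \ref{A1}--\ref{A4}. For either choice of $(\zeta_t)$, every $y\in\cZ$ and every $p\ge2$,
\begin{equation}\label{eq:energy}
\Big\|\frac1d\sum_{t<n}\Delta_t(y)^2\Big\|_p\lesssim T+p,
\end{equation}
and $\|R_n(y)\|_p\lesssim T+p$.
\end{theorem}

\paragraph{Discussion} The proof is in Appendix~\ref{app:moments}. A last-iterate bound $|\Delta_t|_\infty^2\lesssim\alpha_t\log d$ would give $T\log d$ for the sum in \eqref{eq:energy}. Theorem~\ref{thm:moments} gives $T+\log d$ for all entries at once, and the exact threshold depends on this difference. The main step is to attach to each entry a weighted $L^q$ norm in which $\cT$ contracts. The exponent $q$ depends on $A$ and $\gamma$, but not on $S$.

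\section{Conclusion}

Under balanced exploration, the best rate of Gaussian approximation over hyper-rectangles for averaged asynchronous Q-learning with the schedules \ref{A3} is $(d\log^3d/n)^{1/4}$. The multiplier bootstrap attains the same accuracy. We have not tracked the dependence of the constants on the horizon, the number of actions or the gaps. The lower bounds concern the uncorrected average and its limiting Gaussian law, and do not exclude gains from bias or variance corrections. The exact rate for strongly non-uniform $\mu$ is not addressed here.

\appendix

\section{Proof of Theorem~\ref{thm:moments}}\label{app:moments}

We use the following case of \cite[Theorem 4.1]{pinelis}. If a real martingale $M$ starts at zero, has increments $O(1)$ and has predictable quadratic variation $\langle M\rangle$, then
\begin{equation}\label{eq:pinelis}
\|M\|_p\lesssim\sqrt p\,\|\langle M\rangle\|_p^{1/2}+p,\qquad p\ge2.
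\end{equation}

\subsection{Occupation sums via the Poisson equation}

Let $\mathrm K$ be the transition kernel of $(z_t)$, and set $g_y(x)=-\mu(y)\E_x\min\{t\ge0:z_t=y\}$. First-step analysis, Kac's formula and \ref{A2} give
\begin{equation}\label{eq:poisson}
g_y-\mathrm Kg_y=\one_y-\mu(y),\qquad |g_y|\le B^2 .
\end{equation}

\begin{lemma}\label{lem:occ}
Let $p\ge2$ and $k\ge1$, and let $(\phi_t)$ be adapted with $|\phi_t|\lesssim1$. Put $\tv(\phi)=\sum|\phi_{t+1}-\phi_t|$, where all sums run over $t<k$. The following hold for every initial state.
\begin{enumerate}
\item[(i)] If $\phi_t\ge0$, $f\ge0$ and $\mu(f)\lesssim1/d$, then
$\|\sum f(z_t)\phi_t\|_p\lesssim p+\|d^{-1}\sum\phi_t+\tv(\phi)\|_p$.
\item[(ii)] For each $y$,
\[
\sum(\one\{z_t=y\}-\mu(y))\phi_t=\sum g_y(z_{t+1})(\phi_{t+1}-\phi_t)+\Op\Big(p+\sqrt p\,\big\|d^{-1}\textstyle\sum\phi_t^2+\tv(\phi)\big\|_p^{1/2}\Big).
\]
\end{enumerate}
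\end{lemma}

\begin{proof}
(i) Rescale so that $\phi_t\le1$. We have $\sum_yf(y)\le Bd\mu(f)\lesssim1$. Adding a constant to $\sum_yf(y)g_y$ therefore gives a function $\psi$ with $0\le\psi\lesssim1$ and $\psi-\mathrm K\psi=f-\mu(f)$. Choose $\lambda\asymp1$ with $2\lambda\psi\le1$. Then
\begin{align*}
\E[1+2\lambda\phi_t\psi(z_{t+1})\mid\cF_t]&=1+2\lambda\phi_t\big(\psi(z_t)-f(z_t)+\mu(f)\big)\\
&\le\big(1+2\lambda\phi_t\psi(z_t)\big)\exp\{-\lambda\phi_tf(z_t)+2\lambda\phi_t\mu(f)\}.
\end{align*}
Also $1+2\lambda\phi_{t+1}\psi\le(1+2\lambda\phi_t\psi)e^{|\phi_{t+1}-\phi_t|}$. Hence
\[
\big(1+2\lambda\phi_k\psi(z_k)\big)\exp\Big\{\lambda\sum f(z_t)\phi_t-2\lambda\mu(f)\sum\phi_t-\tv(\phi)\Big\}
\]
is a supermartingale in $k$. The exponential has mean at most $2$, so the positive part of its exponent is $\Op(p)$.

(ii) By \eqref{eq:poisson} and summation by parts, the two sums differ by an $O(1)$ boundary term and the martingale $\sum(g_y(z_{t+1})-\mathrm Kg_y(z_t))\phi_t$. Its predictable quadratic variation is $\sum f(z_t)\phi_t^2$, where $f=\mathrm Kg_y^2-(\mathrm Kg_y)^2$. Moreover,
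\[
\mu(f)=\mu\big((g_y-\mathrm Kg_y)(g_y+\mathrm Kg_y)\big)\lesssim\mu(y).
\]
Apply (i) to $\phi^2$, and then use \eqref{eq:pinelis}.
\end{proof}

\subsection{A local norm and the proof of \eqref{eq:energy}}

\paragraph{Step 1: Contraction.} Fix the entry $y_0$. Let $\MK_{\rm u}(z,(s,a))=\MK(s|z)/A$, and define the probability measure
\[
\nu=\sum_{h\ge0}2^{-h-1}\MK_{\rm u}^h(y_0,\cdot).
\]
It has full support, $\nu(y_0)\ge1/2$ and $\nu\MK_{\rm u}\le2\nu$. For any $Q,Q'$ and $q\ge2$, Jensen's inequality gives
\[
\sum_y\nu(y)|\cT Q-\cT Q'|^q(y)\le\gamma^q\sum_{y,s,a}\nu(y)\MK(s|y)|Q-Q'|^q(s,a)\le2A\gamma^q\sum_y\nu(y)|Q-Q'|^q(y).
\]
Choose $q\lesssim1$ with $\gamma(2A)^{1/q}\le(1+\gamma)/2$. Then $\cT$ is a contraction in $L^q(\nu)$. Define
\[
\|x\|=\Big(\sum_y\frac{\nu(y)}{d\mu(y)}|x(y)|^q\Big)^{1/q},\qquad \Phi(x)=\tfrac12\|x\|^2,\qquad F(x)=\cT(Q^\star+x)-Q^\star-x.
\]
This norm is equivalent to that of $L^q(\nu)$. Hence $|x(y_0)|\lesssim\|x\|\lesssim|x|_\infty$, and $F$ is $O(1)$-Lipschitz for $\|\cdot\|$. As in any $L^q$ space, $\nabla\Phi(x)$ has dual norm $\|x\|$, and $\nabla\Phi$ is $(q-1)$-Lipschitz into the dual space. In particular, $|\nabla\Phi(x)|_1\lesssim\|x\|$. By H\"older's inequality and the contraction property,
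\begin{equation}\label{eq:drift}
\langle\nabla\Phi(x),\diag(d\mu)F(x)\rangle=\|x\|^{2-q}\sum_y\nu(y)|x(y)|^{q-2}x(y)F(x)(y)\le-c\|x\|^2 .
\end{equation}

\paragraph{Step 2: One block of $d$ steps.} Put $x_k=\Delta_{kd}$, $b_k=\alpha_{kd}$ and $\E_k=\E[\cdot|\cF_{kd}]$. Let $\vis_k(y)$ count the visits to $y$ at times $kd\le t<(k+1)d$. Lemma~\ref{lem:occ}(i) with $\phi\equiv1$ gives $\E_k^{1/p}\vis_k(y)^p\lesssim p$. By Minkowski's inequality for $p\ge q$, the same bound holds for $\|\vis_k\|$. Hence $\E_ke^{c\|\vis_k\|}\lesssim1$.

For $kd\le t\le(k+1)d$ we have $\alpha_t/b_k=1+O(b_k)$ and
\begin{equation}\label{eq:within}
|\Delta_t(y)-x_k(y)|\lesssim\min\{1,b_k\vis_k(y)\}.
\end{equation}
Consequently $|F(\Delta_t)-F(x_k)|(y)\lesssim b_k\big(\vis_k(y)+\sum_{s,a}\MK(s|y)\vis_k(s,a)\big)$. The visit counts have bounded second moments, so, uniformly in $y$,
\begin{equation}\label{eq:mean}
\frac{\E_k(x_{k+1}-x_k)(y)}{b_k}=\E_k\sum_{t=kd}^{(k+1)d-1}\frac{\alpha_t}{b_k}\one\{z_t=y\}F(\Delta_t)(y)=F(x_k)(y)\,\E_k\vis_k(y)+O(b_k).
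\end{equation}
By \eqref{eq:poisson}, $\E_k\vis_k(y)=d\mu(y)+g_y(z_{kd})-\E_kg_y(z_{(k+1)d})$. To cancel the last two terms, set
\[
\Psi_k(x)=\sum_y\partial_y\Phi(x)\,g_y(z_{kd})\,F(x)(y),\qquad
\xi_k=\frac{\langle\nabla\Phi(x_k),x_{k+1}-x_k\rangle}{b_k}+\Psi_{k+1}(x_k)-\Psi_k(x_k).
\]
On the bounded set containing the iterates, $\Psi_k$ is $O(1)$-Lipschitz for $\|\cdot\|$ and vanishes at zero. From \eqref{eq:drift}--\eqref{eq:mean} we get
\[
\E_k\xi_k\le-c\|x_k\|^2+Cb_k,\qquad |\xi_k|\lesssim\|x_k\|(1+\|\vis_k\|).
\]
The smoothness of $\Phi$ gives
\begin{equation}\label{eq:lyap}
\frac{\Phi(x_{k+1})-\Phi(x_k)}{b_k}+\Psi_{k+1}(x_{k+1})-\Psi_k(x_k)\le\xi_k+\xi_k',
\end{equation}
where $\xi_k'=C(b_k^{-1}\|x_{k+1}-x_k\|^2+\|x_{k+1}-x_k\|)$. By \eqref{eq:within},
\[
0\le\xi_k'\lesssim\min\{\|\vis_k\|,\ b_k(1+\|\vis_k\|)^2\}.
\]

\paragraph{Step 3: An exponential moment.} Use $e^s\le1+s+s^2e^{|s|}$ and $(\xi_k')^2\lesssim b_k(1+\|\vis_k\|)^3$. For a sufficiently small $\lambda\asymp1$ and some $c_1\asymp1$,
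\[
\E_ke^{\lambda(\xi_k+\xi_k')}\le1-c\lambda\|x_k\|^2+C\lambda^2\|x_k\|^2+Cb_k\le\exp\{-2c_1\lambda\|x_k\|^2+Cb_k\}.
\]
Since $\sum_{k<N}b_k\lesssim T$, it follows that
\[
\E\exp\Big\{\lambda\sum_{k<N}\big(\xi_k+\xi_k'+2c_1\|x_k\|^2\big)\Big\}\le e^{CT}.
\]
On the other hand, summing \eqref{eq:lyap} gives
\[
\sum_{k<N}(\xi_k+\xi_k')\ge-C-\sum_{1\le k<N}(b_k^{-1}-b_{k-1}^{-1})\Phi(x_k)\ge-C'-c_1\sum_{k<N}\|x_k\|^2,
\]
because $b_k^{-1}-b_{k-1}^{-1}\lesssim k^{\omega-1}$ and $\Phi(x_k)\lesssim1$. Thus $\E\exp\{c_1\lambda\sum_k\|x_k\|^2\}\le e^{CT}$, and so $\sum_k\|x_k\|^2=\Op(T+p)$. Finally, \eqref{eq:within} gives
\[
\frac1d\sum_{t<n}\Delta_t(y_0)^2\lesssim\sum_{k<N}\|x_k\|^2+\sum_{t<n}\alpha_t\one\{z_t=y_0\}.
\]
The last sum is $\Op(T+p)$ by Lemma~\ref{lem:occ}(i). This proves \eqref{eq:energy}.

\subsection{Noise decomposition and the remainder}

Write $F_t=F(\Delta_t)=-(I-\gamma\MK^\star)\Delta_t+H_t$, where
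\[
H_t(y)=\gamma\sum_s\MK(s|y)\big(\max_aQ_t(s,a)-Q_t(s,\pi^\star(s))\big).
\]
Then $\E[\zeta_t\eta_t|\cF_t]=F_t(z_t)$, and
\begin{equation}\label{eq:rho}
\rho_t(y)=\one\{z_t=y\}\big(\zeta_t\eta_t-F_t(y)\big)+\big(\one\{z_t=y\}-\mu(y)\big)F_t(y)+\mu(y)H_t(y).
\end{equation}
Fix $y$, and let $\phi_t=\Delta_t(y)^2+\sum_{s,a}\MK(s|y)\Delta_t(s,a)^2$. By \eqref{eq:energy} and Minkowski's inequality, $d^{-1}\sum_{t<n}\phi_t=\Op(T+p)$. Only one entry moves at each step, so
\[
|\phi_{t+1}-\phi_t|+|F_{t+1}(y)-F_t(y)|\lesssim\alpha_t\big(\one\{z_t=y\}+\MK(s_t|y)\big).
\]
The bracket has stationary mean $O(1/d)$. By Lemma~\ref{lem:occ}(i), both $\tv(\phi)$ and $\tv(F_\cdot(y))$ are $\Op(T+p)$. A second application of that lemma gives
\begin{equation}\label{eq:eta}
\sum_{t<n}\one\{z_t=y\}\E[\eta_t^2|\cF_t]\lesssim\sum_{t<n}\one\{z_t=y\}\phi_t=\Op(T+p).
\end{equation}
Apply \eqref{eq:pinelis} and \eqref{eq:eta} to the first term of \eqref{eq:rho}. Apply Lemma~\ref{lem:occ}(ii) to the second, using $F_t(y)^2\lesssim\phi_t$. For every $k\le n$ we obtain
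\begin{equation}\label{eq:partial}
\sum_{t<k}\rho_t(y)=\sum_{t<k}g_y(z_{t+1})\big(F_{t+1}(y)-F_t(y)\big)+\mu(y)\sum_{t<k}H_t(y)+\Op(\sqrt{Tp}+p).
\end{equation}
The first sum on the right is at most $B^2\tv(F_\cdot(y))$ in absolute value. For the second, note that
\[
0\le\max_aQ_t(s,a)-Q_t(s,\pi^\star(s))\le\big(2\max_a|\Delta_t(s,a)|-\kappa(s)\big)_+\le\frac1{\kappa(s)}\sum_a\Delta_t(s,a)^2 .
\]
By \eqref{eq:energy} and \ref{A4}, every partial sum in \eqref{eq:partial} is therefore $\Op(T+p)$. Finally,
\begin{equation}\label{eq:abel}
\sum_{t<n}W_t\rho_t=\sum_{t<n}(W_t-W_{t+1})\sum_{j\le t}\rho_j.
\end{equation}
By Lemma~\ref{lem:weights}, $\sum_t\|W_t-W_{t+1}\|_\infty\lesssim1$, and the first term of $R_n$ in \eqref{eq:decomp} is $O(1)$. Minkowski's inequality completes the proof of Theorem~\ref{thm:moments}. \qed

\section{Gaussian approximation, comparison and anti-concentration}\label{app:gauss}

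In this appendix $Z\sim\cN(0,\Sigma)$ in $\R^m$, where $\Sigma$ is any regular matrix, and $L=1+\log m$. A rectangle is written as $\Pi=\{\max_i\ell_i\le0\}$. Here $\ell_i(x)=s_ix_{j(i)}-b_i$ with $s_i=\pm1$, and there is at most one constraint for each coordinate and sign. Nazarov's inequality \cite{nazarov,ccknaz} states that $\Pb(|\max_i\ell_i(Z)|\le s)\lesssim s\sqrt L$ for all $s>0$. Hence, for any random vectors $X$ and $X'$,
\begin{equation}\label{eq:perturb}
d_K(X+X',Z)\le d_K(X,Z)+\Pb(|X'|_\infty>s)+Cs\sqrt L.
\end{equation}

\subsection{Two Gaussian estimates}

\begin{lemma}\label{lem:deriv}
Let $\Sigma$ be regular and nonsingular, and put $f(x)=\Pb(x+Z\in\Pi)$. Then $\|\nabla^rf(x)\|_e\lesssim L^{r/2}$ for $1\le r\le4$.
\end{lemma}

\begin{proof}
We may assume that $\Pi$ has nonempty interior. A face $F$ of $\Pi$ is obtained by fixing the coordinates in a set $J$ at finite endpoints $\mathbf c=(c_j)_{j\in J}$. Let $\varphi$ be the density of $Z$, and let $q_F(x)=\int_F\varphi(z-x)\,dz_{J^c}$. Thus $f=q_\Pi$.

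For $l\notin J$, the derivative $\partial_lq_F$ is a signed sum of at most two terms $q_{F'}$, where $F'$ also fixes coordinate $l$. For $j\in J$, let $w=\Sigma_{\cdot J}\Sigma_{JJ}^{-1}\e_j$. Then $w_J=\e_j$ and $|w|_\infty\lesssim1$. Differentiating $\varphi$ in the direction $w$ gives
\[
\partial_jq_F=\big(\Sigma_{JJ}^{-1}(\mathbf c-x_J)\big)_j\,q_F-\sum_{l\notin J}w_l\,\partial_lq_F .
\]
By induction, $\partial_{j_1}\cdots\partial_{j_r}f$ is a sum over the faces with $J\supseteq\{j_1,\dots,j_r\}$ and $|J|\le r$. Each term is $q_F$ times a polynomial in $\mathbf c-x_J$ of degree at most $r-|J|$, with coefficients $O(1)$. A given face occurs for at most $r^r$ index tuples. After translating $\Pi$ we may take $x=0$, and so
\[
\|\nabla^rf(0)\|_e\lesssim\sum_{F:\,1\le|J|\le r}(1+|\mathbf c|_\infty)^{r-|J|}q_F(0).
\]

Let $s_j$ be the outward sign of $F$ in coordinate $j\in J$, and define
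\[
\mathcal C_F=\Big\{z+\sum_{j\in J}t_js_j\Sigma\e_j:\ z\in\operatorname{relint}F,\ \ 0<t_j<(1+|\mathbf c|_\infty)^{-1}\Big\}.
\]
The point $z$ is the projection of the displayed point onto $\Pi$ for the inner product given by $\Sigma^{-1}$. Hence the sets $\mathcal C_F$ are disjoint. The parametrization has Jacobian $\det\Sigma_{JJ}\gtrsim1$. With $a=\sum_jt_js_j\e_j$, we have
\[
\varphi(z+\Sigma a)=\varphi(z)\exp\{-\langle a,z\rangle-a^\top\Sigma a/2\}\gtrsim\varphi(z).
\]
Thus $q_F(0)\lesssim(1+|\mathbf c|_\infty)^{|J|}\Pb(Z\in\mathcal C_F)$. On the event $Z\in\mathcal C_F$ we have $|\mathbf c|_\infty\le|Z|_\infty+C$. Summing over the faces gives $\|\nabla^rf(0)\|_e\lesssim\E(1+|Z|_\infty)^r\lesssim L^{r/2}$.
\end{proof}

Along the segment between two regular matrices $\Sigma$ and $\Sigma'$, the Gaussian measure of $\Pi$ has derivative $\frac12\langle\Sigma'-\Sigma,\nabla^2f(0)\rangle$. Therefore
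\begin{equation}\label{eq:compare}
d_K(\cN(0,\Sigma),\cN(0,\Sigma'))\lesssim L\|\Sigma-\Sigma'\|_{\ch}.
\end{equation}
For $\beta>0$ put $Y_\beta=\sum_ie^{\beta\ell_i}$ and $p_i^\beta=e^{\beta\ell_i}/Y_\beta$. For $\theta>0$, the function $h=e^{-\theta Y_\beta}$ is a mixture of indicators of rectangles. Indeed, $h(x)=\Pb(\ell_i(x)\le\xi_i\text{ for all }i)$ for independent $\xi_i$ with $\Pb(\xi_i\ge s)=\exp(-\theta e^{\beta s})$. By Lemma~\ref{lem:deriv} and scaling,
\begin{equation}\label{eq:mixture}
\|\nabla^r\E h(x+\sqrt\tau Z)\|_e\lesssim(L/\tau)^{r/2},\qquad 1\le r\le4,\quad \tau>0.
\end{equation}
Both \eqref{eq:compare} and \eqref{eq:mixture} extend to singular regular matrices, by adding $\epsilon I$ and letting $\epsilon\to0$.

The next lemma shows that a bounded number of constraints usually dominate $Y_\beta(Z)$. It lets us avoid the worst-case gap $L/\beta$ between the soft maximum and the maximum.

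\begin{lemma}\label{lem:crowd}
For all $\beta>0$, $\ \Pb\big(\max_ip_i^\beta(Z)\le1/300\big)\lesssim(\sqrt L/\beta)^3$.
\end{lemma}

\begin{proof}
Call the event $\Omega$. Write $Z=\Sigma^{1/2}\xi$ with $\xi$ standard normal. Put $v_i=s_i\Sigma^{1/2}\e_{j(i)}$ and $\lambda=L^{-1/2}$. The convex function $\psi(\xi)=\beta^{-1}\log Y_\beta(\Sigma^{1/2}\xi)$ has gradient $\sum_ip_i^\beta v_i$. Its Hessian is $\beta\mathbf C$, where $\mathbf C$ is the covariance of $v_i$ under $i\sim p^\beta$. The map $\xi\mapsto\xi+\lambda\nabla\psi(\xi)$ is injective. Also $\langle\xi,\nabla\psi\rangle\le|Z|_\infty$ and $|\nabla\psi|_2\lesssim1$. A change of variables gives
\[
1\ge\E\big[e^{-\lambda\langle\xi,\nabla\psi\rangle-\lambda^2|\nabla\psi|_2^2/2}\det(I+\lambda\beta\mathbf C)\big]\gtrsim\E\big[e^{-\lambda|Z|_\infty}\det(I+\lambda\beta\mathbf C)\big].
\]
The determinant is at least $(\lambda\beta)^6e_6(\mathbf C)$, where $e_6$ is the sixth elementary symmetric function of the eigenvalues. Draw $i_1,\dots,i_{12}$ independently from $p^\beta$. By the Cauchy--Binet formula, $6!\,e_6(\mathbf C)$ is the expected Gram determinant of the six vectors $(v_{i_{2k}}-v_{i_{2k-1}})/\sqrt2$.

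On $\Omega$, the coordinates $j(i_1),\dots,j(i_{12})$ are distinct with probability at least $1-\binom{12}2\frac2{300}>\frac12$. In that case regularity bounds the Gram determinant below by a constant. Hence $\E[e^{-\lambda|Z|_\infty}\one_\Omega]\lesssim(\lambda\beta)^{-6}$. Moreover, $\E e^{\lambda|Z|_\infty}\le(\E e^{\sqrt L|Z|_\infty})^{1/L}\lesssim1$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Smoothing at two scales}

Let $\cH_\beta$ consist of the functions $h=g(\log Y_\beta,\log Y_{2\beta})$, for any system of constraints, where $g$ and its derivatives up to order five are $O(1)$. It contains $e^{-\theta Y_\beta}$ for every $\theta>0$.

\begin{lemma}\label{lem:sandwich}
Let $X$ be a random vector. Suppose that, whenever $N^{-1/2}\le\beta\le c\sqrt N$,
\begin{align}
|\E h(X)-\E h(Z)|&\lesssim\beta^3N^{-1/2}&&\text{for all }h\in\cH_\beta,\label{eq:coarse}\\
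|\E h(X)-\E h(Z)|&\lesssim\beta LN^{-1/2}+\beta^5N^{-3/2}&&\text{for all }h=e^{-\theta Y_\beta}.\label{eq:fine}
\end{align}
Then $d_K(X,Z)\lesssim(L^3/N)^{1/4}$.
\end{lemma}

\begin{proof}
We may assume that $\epsilon=(L^3/N)^{1/4}$ is small. Take $\beta=\sqrt L/\epsilon$ and $\beta'=\sqrt L/\epsilon^{1/3}$. Both lie in the allowed range. The right side of \eqref{eq:fine} at $\beta$ and that of \eqref{eq:coarse} at $\beta'$ are $O(\epsilon)$.

Let $C_0=(300e)^2$. Let $\vartheta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define
\begin{gather*}
g_-(y)=\frac{e^{-2y}-e^{-1-y}}{1-e^{-1}},\qquad g_+(y)=(1+e)e^{-y/C_0}-e^{1-2y/C_0},\\
\chi=\vartheta\big(\log(Y_{\beta'}/C_0)\big)\,\vartheta\big(\log(Y_{\beta'}/Y_{2\beta'})\big).
\end{gather*}
We claim that
\begin{equation}\label{eq:sandwich}
g_-(Y_\beta)\le\one_\Pi\le g_+(Y_\beta)+\chi .
\end{equation}
On $[0,\infty)$ we have $g_-\le1$ and $g_+\ge0$. Outside $\Pi$ we have $Y_\beta>1$, and so $g_-(Y_\beta)\le0$. Next, $g_+\ge1$ on $[0,C_0]$. At a point of $\Pi$ with $Y_\beta>C_0$, all $\ell_i$ are nonpositive. Hence $Y_{\beta'}\ge Y_\beta>C_0$ and $Y_{\beta'}\ge Y_{2\beta'}$, so $\chi=1$. This proves \eqref{eq:sandwich}.

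By \eqref{eq:coarse} and \eqref{eq:fine}, the means of $g_\pm(Y_\beta)$ and $\chi$ change by $O(\epsilon)$ when $X$ is replaced by $Z$. It remains to estimate them at $Z$. If $\chi>0$, then
\[
\sum_i(p_i^{\beta'})^2=Y_{2\beta'}/Y_{\beta'}^2<e^2/C_0=300^{-2}.
\]
Lemma~\ref{lem:crowd} therefore gives $\E\chi(Z)\lesssim\epsilon$. Let $\ell=\max_i\ell_i(Z)$. By the same lemma, $e^{\beta\ell}\le Y_\beta(Z)\le300e^{\beta\ell}$ outside an event of probability $O(\epsilon^3)$. The functions $g_\pm$ are bounded and satisfy $|g_\pm(y)-1|\lesssim y$ and $|g_\pm(y)|\lesssim1/y$. By Nazarov's inequality,
\[
\E|g_\pm(Y_\beta(Z))-\one_\Pi(Z)|\lesssim\epsilon^3+\E e^{-\beta|\ell|}\lesssim\epsilon^3+\sqrt L/\beta\lesssim\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mart}}

We verify \eqref{eq:coarse} and \eqref{eq:fine} for $X=S_N$ and $\Sigma=P_1$. The argument is Lindeberg's, with smoothing by the remaining Gaussian terms as in \cite{bolthausen,source}, and with a perturbed test function as in \cite{kushner}.

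\paragraph{Step 1: Derivatives.} Define a probability vector by $\pi_j=\frac12\sum_{i:j(i)=j}(p_i^\beta+p_i^{2\beta})$. We have
\[
\partial_j\log Y_\beta=\beta\sum_{i:j(i)=j}s_ip_i^\beta,\qquad \partial_jp_i^\beta=p_i^\beta\big(\beta s_i\one\{j(i)=j\}-\partial_j\log Y_\beta\big).
\]
By the chain rule, for $h\in\cH_\beta$ and $1\le r\le5$,
\[
\sum_{j_2,\dots,j_r}|\partial_j\partial_{j_2}\cdots\partial_{j_r}h(x)|\lesssim\beta^r\pi_j(x),\qquad\text{and so}\qquad\|\nabla^rh\|_e\lesssim\beta^r .
\]
Jensen's inequality for the denominators gives $\pi_j(x+y)\lesssim\pi_j(x)\sum_l\pi_l(x)e^{2\beta(|y_j|+|y_l|)}$. Combine this with the arithmetic--geometric mean inequality. For $1\le r\le5$ and $|s|\le2$ we get
\begin{equation}\label{eq:stable}
\sum_{j_1,\dots,j_5}|\partial_{j_1}\cdots\partial_{j_5}h(x+sy)|\,|y_{j_1}\cdots y_{j_r}|\lesssim\beta^5\sum_{j,l}\pi_j(x)\pi_l(x)|y_j|^re^{4\beta(|y_j|+|y_l|)}.
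\end{equation}
The weights $\pi(x)$ do not depend on $y$. We will therefore need moments of single coordinates only.

\paragraph{Step 2: Replacement.} Let $f_k(x)=\E h(x+P_k^{1/2}\xi)$, with $\xi$ standard normal and $P_{N+1}=U_{N+1}=0$. Set
\[
\Xi_k=f_k(S_{k-1})+\tfrac12\langle\nabla^2f_k(S_{k-1}),U_k\rangle .
\]
Then $\Xi_{N+1}=h(S_N)$ and $\Xi_1=\E h(Z)+O(\beta^2/N)$. Fix $k$, and write $f=f_{k+1}$, $x=S_{k-1}$ and $\delta_k=w_k/\sqrt N$. For an independent $X'\sim\cN(0,\bar V_k)$,
\[
\E_{k-1}\Xi_{k+1}-\Xi_k=\E_{k-1}\Big[f(x+X_k)-f(x+X')+\tfrac12\langle\nabla^2f(x+X_k),U_{k+1}\rangle-\tfrac12\langle\nabla^2f(x+X'),U_k\rangle\Big].
\]
Expand each term at $x$, up to the fourth derivatives of $f$. The first derivatives contribute zero. The second derivatives are paired with $\frac12(V_k-\bar V_k+\E_{k-1}U_{k+1}-U_k)$, which is zero by the definition of $U_k$. By \ref{M1} and \ref{M2}, the derivatives of order $r\in\{3,4\}$ are paired with tensors whose entries are $O(\delta_k^r)$. To the Taylor remainders we apply \eqref{eq:stable}, inside the Gaussian average that defines $f$. Since $\beta\delta_k\le c$, the exponential factors are integrable. Hence
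\[
|\E_{k-1}\Xi_{k+1}-\Xi_k|\lesssim\delta_k^3\|\nabla^3f(x)\|_e+\delta_k^4\|\nabla^4f(x)\|_e+\delta_k^5\beta^5 .
\]

\paragraph{Step 3: Summation.} The bound $\|\nabla^rf\|_e\lesssim\beta^r$ gives \eqref{eq:coarse}. For $h=e^{-\theta Y_\beta}$, assumption \ref{M3} and \eqref{eq:mixture} improve it to $\|\nabla^rf\|_e\lesssim\lambda_k^r$, where
\[
\lambda_k^2=\frac{L}{\tau_{k+1}+L/\beta^2}\le\beta^2,\qquad\tau_{N+1}=0.
\]
We have $\delta_k\lambda_k\le1$ and $\delta_k^2=\tau_k-\tau_{k+1}\le L/\beta^2$. Therefore
\[
\sum_k(\delta_k^3\lambda_k^3+\delta_k^4\lambda_k^4)\lesssim\frac{L^{3/2}}{\sqrt N}\int_0^\infty\frac{d\tau}{(\tau+L/\beta^2)^{3/2}}=\frac{2\beta L}{\sqrt N}.
\]
This gives \eqref{eq:fine}, and Lemma~\ref{lem:sandwich} proves the theorem. \qed

\subsection{Sums with random signs}

\begin{lemma}\label{lem:signs}
Let $\mathbf a_t\in\R^m$ be deterministic, with $|\mathbf a_t|_\infty\lesssim N^{-1/2}$, and suppose that $\Sigma=\sum_t\mathbf a_t\mathbf a_t^\top$ is regular. If $\xi_t$ are independent uniform signs, then $X=\sum_t\xi_t\mathbf a_t$ satisfies \eqref{eq:coarse} and \eqref{eq:fine}.
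\end{lemma}

\begin{proof}
For $s\in(0,1)$ let $f_s(x)=\E h(x+\sqrt sZ)$ and $\lambda=\sqrt{1-s}$. Define
\[
\psi_t(w)=\lambda^{-1}\big\langle\nabla f_s\big(\lambda X+\lambda(w-\xi_t)\mathbf a_t\big),\mathbf a_t\big\rangle.
\]
The function $\psi_t$ does not depend on $\xi_t$. The heat equation gives
\[
\frac d{ds}\E f_s(\lambda X)=\frac12\sum_t\E[\psi_t'(\xi_t)-\xi_t\psi_t(\xi_t)].
\]
The average of the bracket over $\xi_t$ is $\frac12(\psi_t'(1)+\psi_t'(-1))-\frac12\int_{-1}^1\psi_t'$. By the error bound for the trapezoid rule, this is $O(\sup_{|w|\le1}|\psi_t'''(w)|)$. Use \eqref{eq:stable} to move the argument of $\nabla^4f_s$ in $\psi_t'''$ to the common point $\lambda X$. For every $j$ and $r\in\{4,5\}$ we have $\sum_t|\mathbf a_{t,j}|^r\lesssim N^{1-r/2}$. Hence
\[
\Big|\frac d{ds}\E f_s(\lambda X)\Big|\lesssim N^{-1}\sup_x\|\nabla^4f_s(x)\|_e+\beta^5N^{-3/2}.
\]
Integrate over $s$. The first term contributes $O(\beta^4/N)$ in general. For $h=e^{-\theta Y_\beta}$, \eqref{eq:mixture} bounds its contribution by a constant times $N^{-1}\int_0^1\min\{\beta^4,L^2/s^2\}\,ds\le2\beta^2L/N$. Both claims follow, since $\beta\lesssim\sqrt N$.
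\end{proof}

\section{Lemmas for the lower bound}

\begin{lemma}\label{lem:test}
Assume \ref{A1}--\ref{A4} and $N\ge C$. Let $\cZ_0\subseteq\cZ$ have at least $\max\{m,d/2\}$ elements. Suppose that $u_m,v_m\le1$ and $0\le b\lesssim T/\sqrt N$. Then \eqref{eq:test} holds for some $\cI'\subseteq\cZ_0$ of size $m$.
\end{lemma}

\begin{proof}
\emph{Choice of $\cI'$.} By stationarity, $\sum_z\MK(s|z)\le Bd\sum_a\mu(s,a)\le B^3$. Thus the column sums of $\MK^\star$ are at most $B^3$, and $\Theta=(I-\gamma\MK^\star)^{-1}$ satisfies
\[
\frac1d\sum_k\Theta(k,y)\le\sum_{h\ge0}\gamma^h\min\{1,B^{3h}/d\}\lesssim d^{-c}.
\]
Since $0\le\Sigma_{jk}\lesssim\sum_y\Theta(j,y)\Theta(k,y)$, the average entry of $\Sigma$ is $O(d^{-c})$. Averaging over all subsets of $\cZ_0$ of size $m$, we find one with
\begin{equation}\label{eq:weak}
m^{-2}\sum_{j,k\in\cI'}\Sigma_{jk}\lesssim m^{-1}+d^{-c}\lesssim m^{-c}.
\end{equation}
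We restrict all vectors to $\cI'$ and write $L,u,v$ for $L_m,u_m,v_m$.

\emph{The test function.} For small constants $c_1$ and $\theta$, put $\beta=c_1\sqrt L$ and
\[
\phi_j(x)=\frac\theta m\exp\{\beta x_j-\beta^2\Sigma_{jj}/2\},\qquad Y=\sum_j\phi_j,\qquad h=e^{-Y}.
\]
The function $h$ is a mixture of indicators of rectangles. It is $\beta$-Lipschitz for $|\cdot|_\infty$, and its translates lie in $\cH_\beta$. Let $\Lambda=\Sigma_n-\Sigma$, and let $Z_s\sim\cN(sb\one,\Sigma+s\Lambda)$ for $s\in[0,1]$. By Lemma~\ref{lem:verify} and the proof of Theorem~\ref{thm:mart}, $M_n$ satisfies \eqref{eq:coarse} with covariance $\Sigma_n$. Using \eqref{eq:decomp}, we get
\[
\mathsf D\ge|\E h(Z_1)-\E h(Z_0)|-Cuv-\beta\,\E|N^{-1/2}R_n-b\one|_\infty .
\]

\emph{The Gaussian term.} Gaussian interpolation gives, with all functions evaluated at $Z_s$,
\[
\frac d{ds}\E h(Z_s)=-\E\Big[e^{-Y}\sum_j\phi_j\Big(\beta b+\frac{\beta^2}2\Lambda_{jj}\Big)\Big]+\frac{\beta^2}2\E\Big[e^{-Y}\sum_{j,k}\phi_j\phi_k\Lambda_{jk}\Big].
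\]
By Lemma~\ref{lem:verify}, $\Lambda_{jj}\gtrsim1/T$ and $\|\Lambda\|_{\ch}\lesssim1/T$. Since $Ye^{-Y}\ge Y-Y^2$, the derivative is at most $(\beta b+\beta^2/T)(-c\,\E Y+C\,\E Y^2)$.

Now $\E Y\ge\theta$. Also $\beta b+\beta^2/T\lesssim1$. By \eqref{eq:weak} and the convexity of the exponential,
\[
\E Y^2\lesssim\frac{\theta^2}{m^2}\sum_{j,k}e^{\beta^2\Sigma_{jk}}\lesssim\theta^2\big(1+m^{-c}e^{C\beta^2}\big)\lesssim\theta^2,
\]
provided that $c_1$ is small. Taking $\theta$ small then gives $\E h(Z_0)-\E h(Z_1)\gtrsim b\sqrt L+u$.
\end{proof}

\begin{lemma}\label{lem:bias}
For every even $d\ge6$ there is an MDP satisfying \ref{A1}, \ref{A2} and \ref{A4}, with deterministic rewards and bounded mixing time, and a set $\cZ_0$ of size $d/2$ with the following property. For every schedule in \ref{A3} there is a deterministic $b\asymp T/\sqrt N$ such that
\[
R_n(y)=b\sqrt N+\Op(\sqrt{Tp}+p)\qquad\text{for all }y\in\cZ_0,\ p\ge2.
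\]
\end{lemma}

\begin{proof}
\emph{The model.} Take one action and $\gamma=1/2$. The states are $(i,0)$ and $(i,1)$, where $i\le d/2$ is called the site. The reward is the second coordinate. From either state at site $i$, the chain moves to $(i,0)$ with probability $1/2$, and to each $(j,1)$ with probability $1/d$.

The kernel is doubly stochastic, so $\mu$ is uniform and $G=I-\gamma\MK$. The chain forgets its past with probability $1/2$ at each step. It hits any given state within two steps with probability at least $1/(2d)$, so the mean hitting times are at most $4d$. We have $Q^\star=r+1/2$, and hence $\eps_t=\frac12(r(z_{t+1})-\frac12)$ and $\sigma^2\equiv1/16$. Thus the assumptions hold. Let $\cZ_0=\{(i,0):i\le d/2\}$.

\emph{The drift of the remainder.} Here $H_t=0$ and $F_{t+1}(y)-F_t(y)=-\alpha_tG(y,z_t)(\eps_t+\eta_t)$. By \eqref{eq:partial},
\[
\sum_{t<k}\rho_t(y)=-\sum_{t<k}\alpha_tG(y,z_t)g_y(z_{t+1})(\eps_t+\eta_t)+\Op(\sqrt{Tp}+p).
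\]
Since $d^{-1}\sum_t\alpha_t^2\lesssim1$, Lemma~\ref{lem:occ}(i) gives $\sum_t\alpha_t^2|G(y,z_t)|=\Op(p)$. By \eqref{eq:pinelis}, we may replace each summand by its conditional mean given $\cF_t$, at a cost of $\Op(p)$. By Cauchy--Schwarz and \eqref{eq:eta}, the part containing $\eta_t$ is then at most
\[
C\Big(\sum_t\alpha_t^2|G(y,z_t)|\Big)^{1/2}\Big(\sum_t|G(y,z_t)|\,\E[\eta_t^2|\cF_t]\Big)^{1/2}=\Op(\sqrt{Tp}+p).
\]
The remaining part is $\sum_{t<k}\alpha_tf_y(z_t)$, where $f_y(z)=-G(y,z)\E_z[g_y(z_1)\eps_0]$ and $|f_y|_1\lesssim1$. Lemma~\ref{lem:occ}(ii) with $\phi_t=\alpha_t$ yields
\begin{equation}\label{eq:biasdrift}
\sum_{t<k}\rho_t(y)=\mathbf b(y)\sum_{t<k}\ba_t+\Op(\sqrt{Tp}+p),\qquad\mathbf b(y)=\sum_zf_y(z).
\end{equation}

\emph{Computation of $\mathbf b$.} Up to an additive constant, the solution of \eqref{eq:poisson} is $g_y=\one_y$ for $y=(j,1)$, and $g_y=\one_y+\one_{\text{site }j}$ for $y=(j,0)$. For $z$ at site $i$, it follows that
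\[
\E_z[g_y(z_1)\eps_0]=\frac1{4d}-\frac14\one\{y=(i,0)\}.
\]
Each row of $G$ sums to $1/2$, and its two entries at its own site sum to $3/4-1/(2d)$. Hence
\[
\mathbf b=\Big(\frac3{16}-\frac1{8d}\Big)\one_{\cZ_0}-\frac1{8d}\one .
\]
Since $\MK\one_{\cZ_0}=\frac12\one$, we have $G^{-1}\one_{\cZ_0}=\one_{\cZ_0}+\frac12\one$ and $G^{-1}\one=2\one$. So $G^{-1}\mathbf b$ equals $\frac9{32}-\frac7{16d}\ge\frac15$ on $\cZ_0$.

By \eqref{eq:abel} and \eqref{eq:biasdrift}, $R_n=\sum_t\ba_tW_t\mathbf b+\Op(\sqrt{Tp}+p)$ entrywise. Lemma~\ref{lem:weights}(i) gives
\[
\sum_t\ba_t\|W_t-G^{-1}\|_\infty\lesssim1+\log N\lesssim\sqrt T.
\]
The claim follows with $b=N^{-1/2}(\frac9{32}-\frac7{16d})\sum_{t<n}\ba_t$.
\end{proof}

\section{Auxiliary results}

\subsection{Properties of the averaging weights}

Estimates of the following kind are known for a fixed model; see \cite{polyak,liu2026}. We prove them with constants independent of $d$.

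\begin{lemma}\label{lem:weights}
Assume \ref{A1}--\ref{A3}, and put $E_t=W_t-G^{-1}$. Then
\begin{enumerate}
\item[(i)] $\|E_t\|_\infty\lesssim(1+t/d)^{\omega-1}+e^{-c\ba_n(n-t)}$;
\item[(ii)] $\sum_{j=t}^{n-1}\|W_j-W_{j+1}\|_\infty\lesssim\min\{1,\ba_n(n-t)\}$;
\item[(iii)] $\|\sum_{t<n}E_t\|_\infty\lesssim\sum_{j\ge1}\|\Gamma_{0:j-1}\|_\infty\lesssim d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $I-\ba_tG$ is nonnegative, with row sums at most $1-c_2\ba_t$, where $c_2=B^{-2}$. The sequence $\theta_t=\ba_{t+1}^{-1}-\ba_t^{-1}$ is decreasing, and $\theta_t\lesssim(1+t/d)^{\omega-1}$. In particular, the sum of $\ba_t$ over the times with $\theta_t>c_2/4$ is $O(1)$. Since $\ba_{l-1}/\ba_l\le1+2\ba_l\theta_{l-1}$, we get
\[
\frac{\ba_t}{\ba_j}\|\Gamma_{t+1:j}\|_\infty\lesssim\exp\Big\{-\frac{c_2}2\sum_{l=t+1}^j\ba_l\Big\},\qquad\text{and hence}\qquad\ba_t\sum_{j\ge t}\|\Gamma_{t+1:j}\|_\infty\lesssim1.
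\]

The weights satisfy $W_t/\ba_t=I+(I-\ba_{t+1}G)W_{t+1}/\ba_{t+1}$. Therefore
\[
E_t/\ba_t=\theta_tG^{-1}+(I-\ba_{t+1}G)E_{t+1}/\ba_{t+1},\qquad E_n=-G^{-1}.
\]
Unrolling gives $E_t=\ba_t\sum_{j=t}^{n-1}\theta_j\Gamma_{t+1:j}G^{-1}-(\ba_t/\ba_n)\Gamma_{t+1:n}G^{-1}$, which proves (i).

Next let $D_t=(W_t-W_{t+1})/\ba_t=I+(\theta_tI-G)W_{t+1}$. By (i), $\|D_t\|_\infty\lesssim1$. The average of $\ba_j$ over $t\le j<n$ is at most its average over $0\le j<n$, which is $O(\ba_n)$. This gives the bound $\ba_n(n-t)$ in (ii). For $t\le n-2$,
\[
D_t=\big((1+\ba_{t+1}\theta_{t+1})I-\ba_{t+1}G\big)D_{t+1}+(\theta_t-\theta_{t+1})W_{t+1}.
\]
Take norms and sum over $t$ to obtain
\[
\sum_{t=1}^{n-1}(c_2-\theta_t)\ba_t\|D_t\|_\infty\le\|D_{n-1}\|_\infty+C\theta_0\lesssim1.
\]
The times with $\theta_t>c_2/4$ contribute $O(1)$. Hence $\sum_t\ba_t\|D_t\|_\infty\lesssim1$, which completes (ii).

Finally, $\sum_{t<j}\ba_tG\Gamma_{t+1:j-1}=I-\Gamma_{0:j-1}$ by telescoping. Thus $\sum_{t<n}E_t=-G^{-1}\sum_{j=1}^n\Gamma_{0:j-1}$. Since $1/\ba_0\asymp d$, this gives (iii).
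\end{proof}

Because $W_n=0$, part (ii) also bounds $\|W_t\|_\infty$. For all $i,j$ it follows that
\begin{equation}\label{eq:prodtv}
\sum_{l=t}^{n-1}\sum_y\big|W_l(i,y)W_l(j,y)-W_{l+1}(i,y)W_{l+1}(j,y)\big|\lesssim\min\{1,\ba_n(n-t)\}^2 .
\end{equation}

\subsection{Verification of the martingale assumptions}

\begin{lemma}\label{lem:verify}
Assume \ref{A1}--\ref{A4} and $N\ge C$. With sums over $(k-1)d\le t<kd$, put
\[
X_k=\frac1{\sqrt N}\sum_t\eps_tW_t\e_{z_t},\qquad \bar V_k=\frac1n\sum_tW_t\Sigma_\eps W_t^\top,\qquad w_k=\min\{1,\alpha_n(N-k+1)\}.
\]
Then \ref{M1}--\ref{M3} hold for the filtration $(\cF_{kd})$, with $C$ in place of $B$ and with $P_1=\Sigma_n$. Moreover, $\Sigma$ is regular, $\|\Sigma_n-\Sigma\|_{\ch}\lesssim1/T$, and $(\Sigma_n-\Sigma)_{jj}\gtrsim1/T$ for all $j$.
\end{lemma}

\begin{proof}
Write $t_k=(k-1)d$, so that $w_k=\min\{1,\ba_n(n-t_k)\}$.

\emph{Assumption \ref{M1}.} Let $\bar w(i,y)=\max_{t\ge t_k}|W_t(i,y)|$. By Lemma~\ref{lem:weights}(ii), $\sum_y\bar w(i,y)\lesssim w_k$. Also $\sqrt N|X_{k,i}|\lesssim\sum_y\bar w(i,y)\vis_{k-1}(y)$. The visit counts have a bounded conditional exponential moment, so Jensen's inequality gives the first condition. The bound on $\bar V_k$ follows from $\|W_t\|_\infty\lesssim w_k$.

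\emph{Assumption \ref{M2}.} We have
\[
U_k(i,j)=\frac1N\sum_y\sigma^2(y)\sum_{t=t_k}^{n-1}W_t(i,y)W_t(j,y)\big(\Pb(z_t=y|\cF_{t_k})-\mu(y)\big).
\]
By \eqref{eq:poisson}, the partial sums of the last bracket are $O(1)$. Sum by parts and use \eqref{eq:prodtv}.

\emph{Regularity of $\Sigma$.} Let $x$ be a unit vector supported on a set $J$ with $|J|\le12$, and let $\Theta=(I-\gamma\MK^\star)^{-1}$. Run the chain with kernel $\MK^\star$, killing it with probability $1-\gamma$ at each step, and record its successive visits to $J$. The recorded chain has a transition matrix $\MK_J$ with row sums at most $\gamma$. The strong Markov property gives $\Theta_{JJ}=(I-\MK_J)^{-1}$. Hence $|x|_1\le2|\Theta_{JJ}^\top x_J|_1$. Since $G^{-1}=\Theta\diag(d\mu)^{-1}$, we conclude that $|G^{-\top}x|_2\gtrsim1$. Also $\Sigma_\eps\succeq cI$ and $\|\Sigma\|_{\ch}\lesssim1$, so $\Sigma$ is regular.

\emph{Assumption \ref{M3}.} Let $x$ be as above and $t\ge n/2$. By Lemma~\ref{lem:weights}(i), for a large constant $C_1\ge1$,
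\[
|W_t^\top x|_2\gtrsim1\qquad\text{if }\ba_n(n-t)\ge C_1.
\]
Also $W_t=\ba_t(n-t)\big(I+O(\ba_t(n-t))\big)$ in the norm $\|\cdot\|_\infty$. So, for a small constant $c_1$,
\[
|W_t^\top x|_2\gtrsim\ba_n(n-t)\qquad\text{if }\ba_n(n-t)\le c_1.
\]
Put $s=\ba_n(n-t_k)$, so that $\tau_k\asymp\min\{s,s^3\}/(n\ba_n)$. As $N$ is large, $n\ba_n\ge4C_1$ and $\ba_n\le c_1$. If $s>2C_1$, the first estimate applies to at least $cs/\ba_n$ times $t\ge t_k$. If $s\le2C_1$, use the second estimate at the times with $\ba_n(n-t)\le\min\{s,c_1\}$. In both cases
\[
x^\top P_kx\gtrsim\frac1n\sum_{t\ge t_k}|W_t^\top x|_2^2\gtrsim\tau_k.
\]
The upper bound $\|P_k\|_{\ch}\lesssim\tau_k$ follows from \ref{M1}. The formula for $\tau_k$ also shows that $\tau_1\asymp1$.

\emph{The covariance error.} Substitute $W_t=G^{-1}+E_t$ in $\Sigma_n$. By Lemma~\ref{lem:weights}(iii), entrywise,
\[
\Sigma_n-\Sigma=\frac1n\sum_{t<n}E_t\Sigma_\eps E_t^\top+O(1/N).
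\]
By Lemma~\ref{lem:weights}(i), the entries are $O(1/T)$. Each summand is positive semidefinite. We have $G^{-1}(j,j)\ge1/B$ and $\|W_t\|_\infty\lesssim\ba_n(n-t)$. Thus $|E_t(j,j)|\gtrsim1$ for the last $c/\ba_n$ values of $t$. Each diagonal entry is therefore at least $c/T-C/N\gtrsim1/T$.
\end{proof}

\end{document}
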